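# Polynomially Many Scenario Activations Suffice for Multi-Stage Stochastic Variational Inequalities with Compressible Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a monotone multi-stage stochastic variational inequality with a compressible solution can be solved without activating most of its scenarios. The scenarios are the paths of an $N$-stage Markov chain with $B$ states, and the cost operators and constraint sets in $\mathbb R^d$ depend on them arbitrarily. Compressibility is measured by a nuclear norm that separates the past from the future. Suppose that $\Lambda$ bounds this norm for some primal-dual solution, as well as the resolvents and projectors at the origin. Our algorithm then finds an implementable policy with residual $\varepsilon$ in polynomial time and with $O(Bd(N+B)(\Lambda/\varepsilon)^4)$ activations, although there may be $B^N$ scenarios. It uses the resolvents and the projectors separately. We prove that the exponent $4$ is optimal and that deterministic algorithms need exponentially many activations. As applications, we solve monotone Markovian equilibrium problems of fixed state dimension in time polynomial in the horizon, and we compete with all finite-state controllers in stochastic programs with conditional value-at-risk objectives.

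## 1. Introduction

Bùi [7] recently gave a method for the multi-stage stochastic variational inequalities of Rockafellar and Wets [28] that processes only a block of scenarios at each iteration. We ask how many scenarios must be processed over the whole run. Our setting is that of [27], with scenarios generated by a Markov chain.

**Model 1.1.** Let $N\ge2$, let $S_0=\{o\}$, and let $S_1,\dots,S_N$ be sets with at most $B$ elements. Let $\pi_k\colon S_{k-1}\times S_k\to[0,1]$ be known transition probabilities. The scenario set $\Xi$ consists of the paths $\xi=(\xi_{[1]},\dots,\xi_{[N]})$ such that
$$\pi(\xi)=\prod_{k=1}^N\pi_k(\xi_{[k-1]},\xi_{[k]})>0,\qquad\text{where }\xi_{[0]}=o .$$
We assume that every state lies on some scenario, and we use the following notation.

- $\mathcal G$ is the space of real functions on $\Xi$.
- $\mathcal G_k$ consists of the functions of $(\xi_{[1]},\dots,\xi_{[k]})$, and $\mathcal T_k$ of the functions of $(\xi_{[k]},\dots,\xi_{[N]})$.
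- $1_{k,s}$ is the indicator of the event $\xi_{[k]}=s$.
- $\mathsf E$ is the expectation under $\pi$, and $\mathsf E_k$ is the conditional expectation onto $\mathcal G_k$.

Each $\mathcal G^D$ carries the scalar product $\langle w,w'\rangle=\mathsf E(w\cdot w')$ and its norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$. The decision at stage $k$ lies in $\mathbb R^{d_k}$, and $d=d_1+\dots+d_N$. The *implementable policies* form the subspace
$$\mathcal V=\mathcal G_0^{d_1}\times\dots\times\mathcal G_{N-1}^{d_N}\quad\text{of}\quad\mathcal H=\mathcal G^d,$$
and $(\operatorname{proj}_{\mathcal V}x)_{[k]}=\mathsf E_{k-1}x_{[k]}$.

Every finite scenario tree fits this model if histories are taken as states. The case of interest is that in which $B$ is moderate and $\operatorname{card}\Xi$ is exponential in $N$.

**Problem 1.2.** In Model 1.1, let $A(\xi,\cdot)\colon\mathbb R^d\to2^{\mathbb R^d}$ be maximally monotone and let $C(\xi)\subset\mathbb R^d$ be nonempty, closed, and convex, for every $\xi\in\Xi$. Find $x\in\mathcal V$ and $v^*\in\mathcal V^\perp$ such that
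$$(\forall\xi\in\Xi)\quad -v^*(\xi)\in A(\xi,x(\xi))+N_{C(\xi)}x(\xi).\tag{1.1}$$

Set $\mathcal K=\mathcal V\times\mathcal H\times\mathcal V^\perp$. The *residual* of $z=(x,x^*,v^*)\in\mathcal K$ is $Fz=(p,q)$, where
$$
\begin{aligned}
p(\xi)&=x(\xi)-J_{A(\xi,\cdot)}\big(x(\xi)-x^*(\xi)-v^*(\xi)\big),\\
q(\xi)&=x(\xi)-\operatorname{proj}_{C(\xi)}\big(x(\xi)+x^*(\xi)\big),
\end{aligned}\tag{1.2}
$$
and $J_M=(\mathrm{Id}+M)^{-1}$. A pair $(x,v^*)\in\mathcal V\times\mathcal V^\perp$ solves (1.1) if and only if $F(x,x^*,v^*)=0$ for some $x^*\in\mathcal H$.

An *activation* of $\xi$ is one evaluation of $J_{A(\xi,\cdot)}$ and one of $\operatorname{proj}_{C(\xi)}$. It yields the single vector $(Fz)(\xi)$. We fix $R>0$ such that
$$(\forall\xi\in\Xi)\quad|J_{A(\xi,\cdot)}0|\le R\quad\text{and}\quad|\operatorname{proj}_{C(\xi)}0|\le R,\tag{1.3}$$
and we write $\mathcal K_R=\{z\in\mathcal K:\|z\|\le R\}$.

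Progressive hedging [25, 27, 30] and its block-activated relatives [5, 7, 12] share two limitations.

- **F1.** Their convergence results require every scenario to be activated.
- **F2.** They store vectors for every scenario.

Their total cost is therefore exponential in $N$. This cannot be avoided when the solution is an unstructured table indexed by $\Xi$. We show that it can be avoided when the solution carries little information from the past to the future, in the following sense.

**Definition 1.3.** Let $w\in\mathcal G^D$ and $1\le k\le N-1$. A *$k$-atom* is a product $ug$, where $g\in\mathcal T_k^D$ and $u\in1_{k,s}\mathcal G_k$ for some $s\in S_k$. Let $\|w\|_{(k)}$ be the infimum of $\sum_j\|u_jg_j\|$ over all representations of $w$ as a finite sum of $k$-atoms $u_jg_j$. The *memory norm* of $w$ is
$$\|w\|_*=\|w\|+\sum_{k=1}^{N-1}\|w\|_{(k)} .$$
Let $\operatorname{rank}_kw$ be the least $M$ such that $w=\sum_{j=1}^Mu_jg_j$ with $u_j\in\mathcal G_k$ and $g_j\in\mathcal T_k^D$. Set $\operatorname{rank}w=\max_k\operatorname{rank}_kw$.

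Given a representation of the last kind, orthonormalize $(1_{k,s}u_j)_j$ for each $s$. This writes $w$ as a sum of at most $BM$ atoms, which are mutually orthogonal by the Markov property. The Cauchy–Schwarz inequality gives
$$\|w\|_{(k)}\le\sqrt{B\operatorname{rank}_kw}\,\|w\|\quad\text{and}\quad\|w\|_*\le N\sqrt{B\operatorname{rank}w}\,\|w\|.\tag{1.4}$$

**Example 1.4.**

(i) A tensor train [22] $w(\xi)=W_N(\xi_{[N]})\cdots W_1(\xi_{[1]})$, whose matrix factors have inner dimensions at most $M$, has rank at most $M$.

(ii) An *$M$-state controller* has a fixed initial memory $\omega_0$ and memories $\omega_k=\Phi_k(\omega_{k-1},\xi_{[k]})$, each taking at most $M$ values. Its output $w=\sum_{j=1}^NG_j(\omega_{j-1},\xi_{[j]})\in\mathbb R^D$ has rank at most $M+D$. Indeed, the terms with $j\le k$ sum to an element of $\mathcal G_k^D$, and the others depend only on $\omega_k$ and the future. This covers all policies in which $x_{[k]}$ is a function of $\omega_{k-1}$. With $M=1$ it covers affine and separable decision rules.

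(iii) If $w(\xi)=\sum_jc_j\cos\big(\sum_k\vartheta_{j,k}(\xi_{[k]})\big)$, then $\|w\|_*\le N\sqrt{2B}\sum_j|c_j|$, whatever the number of terms.

We construct an algorithm with the following properties.

- **G1.** If $F$ has a zero of memory norm at most $\Lambda$ in $\mathcal K_R$, where $R\le\Lambda$, then it reaches residual $\varepsilon$ in polynomial time with $O(Bd(N+B)(\Lambda/\varepsilon)^4)$ activations. An approximate zero suffices.
- **G2.** It is given no state variable, feature, or stagewise structure of the data. As in [7], it evaluates resolvents and projectors separately.
- **G3.** Its iterates are implementable. They converge almost surely to a solution whenever $\mathcal K_R$ contains a zero of $F$.

Section 2 reviews earlier work. Section 3 contains the algorithm and the main theorem, and Section 4 gives two applications. Section 5 shows that the exponent $4$ and the use of randomness are both necessary.

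## 2. Related work and our approach

The methods we know whose cost does not scale with $\operatorname{card}\Xi$ concern minimization or saddle point problems, and they rely on structure that is given to the algorithm.

**Remark 2.1.**

(i) Stochastic dual dynamic programming needs value functions of a known state. Its iteration bounds are polynomial in the horizon and exponential in the state dimension [18]. Leclère [20] recently obtained such bounds for random forward passes. The dimension-free bound of [6] is exponential in the horizon. Problem 1.2 has no value function in general.

(ii) Dynamic stochastic approximation [19] has a cost exponential in $N$. The online method of Zhang and Jaillet [29] treats stagewise convex and saddle point problems with $O(N\min\{e^{c/\varepsilon^2},(c/\varepsilon)^{2N}\})$ oracle calls at accuracy $\varepsilon$ per stage. These results need neither compressibility nor the Markov property.

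(iii) Decision rule methods [17] optimize over a small linear space chosen in advance. No such space contains the classes of Example 1.4, since the rank-one functions already span $\mathcal G$.

Our starting point is the separating affine function of projective splitting [9], in the form used in [7]. We take a step along an estimate of its gradient in a small space of functions of the scenario. At each iteration this space is enlarged along one scenario, drawn with probability proportional to $\pi(\xi)|(Fz)(\xi)|^2$. This weight is the selection score used in the experiments of [7], evaluated with current resolvent values and unit parameters.

**Remark 2.2.** Several ingredients come from numerical linear algebra and learning theory.

- Sampling by squared length is due to Frieze, Kannan, and Vempala [13].
- Lemma 3.2 is the quasi-projection used by Gruhlke, Nouy, and Trunschke [15], with the sampling law of [8].
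- Haberstich, Nouy, and Perrin [16] build nested spaces from sampled sections of one fixed function. This is the construction closest to ours. Their error constant is exponential in the depth of the tensor network.
- Residual enrichment of tensor trains appears in [11], and rank-adaptive solvers for linear elliptic equations in [2].
- Compressed gradient steps are used for agnostic learning in [14], and matrix product states are learned agnostically in [3, Appendix B].
- Norms akin to $\|\cdot\|_*$ are used for weighted automata in [4]. Tensor trains are applied to static risk-averse optimization in [1].

The difficulty in Problem 1.2 is that the residuals $Fz_n$ need not be compressible, even when the solution is. We therefore do not try to approximate them. The new estimate (3.7) shows that the parts of the normalized residuals missed by our spaces have square-summable correlations with every fixed function, and that the memory norm of that function controls the sum. This is enough for a Fejér-type argument.

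## 3. Solving Problem 1.2

Operators on $\mathcal G$ act coordinatewise on $\mathcal G^D$. The symbols $\mathbb E$ and $\mathbb P$ refer to the random choices of the algorithm. For $(p,q)\in\mathcal H^2$ and $y,z\in\mathcal K$, set
$$L(p,q)=(p+q,\;p-q,\;p)\quad\text{and}\quad\varphi_z(y)=\|Fz\|^2-\langle LFz,z-y\rangle .\tag{3.1}$$
The operator $L$ acts scenario-wise as a matrix of norm $\sqrt3$.

**Lemma 3.1.** *Let $z=(x,x^*,v^*)\in\mathcal K$ and $(p,q)=Fz$. Set $a=x-p$, $a^*=p-x^*-v^*$, $b=x-q$, and $b^*=q+x^*$. Then the following hold.*

(i) *For every $\xi$, $a^*(\xi)\in A(\xi,a(\xi))$ and $b^*(\xi)\in N_{C(\xi)}b(\xi)$.*

(ii) *For every $x'\in\mathcal V$, $\varphi_z(x',0,0)=\langle x'-a,a^*\rangle+\langle x'-b,b^*\rangle$.*

(iii) *For every $y\in\mathcal K$, $\varphi_z(y)\le\|Fy\|^2+\sqrt3\,\|Fy\|\,\|z-y\|$.*

*Proof.* Assertion (i) restates (1.2). Since $\langle x,v^*\rangle=0$, the identity
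$$\langle x-p,\,p-x^*-v^*\rangle+\langle x-q,\,q+x^*\rangle=\langle L(p,q),z\rangle-\|(p,q)\|^2\tag{3.2}$$
holds for arbitrary $(p,q)\in\mathcal H^2$ and $z\in\mathcal K$. Applying it to $Fz$ and $z-(x',0,0)$ gives (ii).

Now apply (3.2) to $h=Fz-Fy$ and $z-y$. Its left-hand side is nonnegative by (i) and monotonicity, so $\|h\|^2\le\langle h,L^*(z-y)\rangle$. Equivalently, $\|2h-L^*(z-y)\|\le\|L^*(z-y)\|$. Hence
$$\varphi_z(y)\le\|Fz\|^2-\|h\|^2-\langle Fy,L^*(z-y)\rangle=\|Fy\|^2+\langle Fy,2h-L^*(z-y)\rangle,$$
and (iii) follows. ∎

The algorithm uses four constructions.

**Quasi-projections.** Let $E\subset\mathcal G$ be a subspace with orthonormal basis $e_1,\dots,e_m$, and set $\kappa(\xi,\eta)=\sum_ie_i(\xi)e_i(\eta)$. Draw $\eta_1,\dots,\eta_m$ independently from the law $\pi(\eta)\kappa(\eta,\eta)/m$. For $h\in\mathcal G^D$, put
$$Q_Eh=\sum_{j=1}^m\frac{\kappa(\cdot,\eta_j)}{\kappa(\eta_j,\eta_j)}\,h(\eta_j)\in E^D,$$
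with $Q_{\{0\}}h=0$. This requires $m$ evaluations of $h$. Every use of $Q$ employs fresh samples.

**Lemma 3.2.** *We have $\mathbb EQ_Eh=\operatorname{proj}_Eh$ and $\mathbb E\|Q_Eh\|^2\le2\|h\|^2$.*

*Proof.* Each summand has mean $m^{-1}\operatorname{proj}_Eh$. Since $\|\kappa(\cdot,\eta)\|^2=\kappa(\eta,\eta)$, its second moment is at most $\|h\|^2/m$. Independence gives $\mathbb E\|Q_Eh\|^2\le\|\operatorname{proj}_Eh\|^2+\|h\|^2$. ∎

**Trials.** Let $z\in\mathcal K_R$ and set $\rho_z(\xi)=2R^2-\|z\|^2+|z(\xi)|^2$, so that $\mathsf E\rho_z=2R^2$. By nonexpansiveness and (1.3), both vectors in (1.2) have norm at most $R+3|z(\xi)|$. Therefore
$$|(Fz)(\xi)|^2\le20\big(R^2+|z(\xi)|^2\big)\le20\rho_z(\xi).$$
A *trial at $z$* draws $\xi$ from the law $\pi\rho_z/(2R^2)$, activates it, and accepts it with probability $|(Fz)(\xi)|^2/(20\rho_z(\xi))$. Thus
$$\mathbb P(\xi\text{ is drawn and accepted})=\frac{\pi(\xi)\,|(Fz)(\xi)|^2}{40R^2}.\tag{3.3}$$

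**Sections.** For $h\in\mathcal G^D$, $\xi\in\Xi$, and $1\le k\le N-1$, define $h^{k,\xi}\in\mathcal G_k^D$ by
$$h^{k,\xi}(\eta)=\begin{cases}h(\eta_{[1]},\dots,\eta_{[k]},\xi_{[k+1]},\dots,\xi_{[N]}),&\text{if }\eta_{[k]}=\xi_{[k]};\\0,&\text{otherwise.}\end{cases}$$
The spliced path is a scenario because all its transitions have positive probability.

**Chains.** A *chain* is a family $U=(U_{k,s})$ of subspaces of $\mathcal G$, indexed by $1\le k\le N-1$ and $s\in S_k$, such that
$$U_{k,s}\subset1_{k,s}U_{k-1},\quad\text{where}\quad U_0=U_{0,o}=\mathcal G_0\quad\text{and}\quad U_k=\sum_{s\in S_k}U_{k,s}.$$
We also put $U_N=\sum_{s\in S_N}1_{N,s}U_{N-1}$. Note that $U_k\subset\mathcal G_k$ and $U_{N-1}\subset U_N$. For $u\in U_{k-1,s'}$ we have $\mathsf E_{k-1}(1_{k,s}u)=\pi_k(s',s)u$. Backward induction then yields
$$\mathsf E_kU_N\subset U_k\qquad(0\le k\le N-1).\tag{3.4}$$

We can now state the main result.

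**Theorem 3.3.** *Consider Problem 1.2, let $R$ satisfy (1.3), and let $T\ge1$ be an integer. Start from $z_0=0$ and $U^0_{k,s}=\{0\}$. For $n=0,1,\dots$, write $h_n=Fz_n$, which is evaluated only at the scenarios that are sampled, and proceed as follows.*

1. *Run independent trials at $z_n$ until one is accepted, at most $T$ times. If none is accepted, set $z_{n+1}=z_n$ and $U^{n+1}=U^n$, and skip steps 2–4. Otherwise let $\xi_n$ be the accepted scenario.*
2. *For $1\le k\le N-1$, set $c_{n,k}=Q_E\big(h_n^{k,\xi_n}\big)$, where $E=1_{k,s}U^n_{k-1}$ and $s=(\xi_n)_{[k]}$.*
3. *Set $(\hat p_n,\hat q_n)=Q_{U_N^n}h_n$ and*
$$
t_n=\big(\operatorname{proj}_{\mathcal V}(\hat p_n+\hat q_n),\;\hat p_n-\hat q_n,\;\hat p_n-\operatorname{proj}_{\mathcal V}\hat p_n\big),\qquad
z_{n+1}=\operatorname{proj}_{\mathcal K_R}\big(z_n-t_n/12\big).
$$
4. *For every $k$ and $s$, set $U^{n+1}_{k,s}=U^n_{k,s}+1_{k,s}Y_{n,k}$. Here $Y_{n,k}$ is spanned by the coordinates of $c_{n,k}$ and by the coordinates of the first $k$ stage blocks of $\operatorname{proj}_{\mathcal V}\hat p_n$ and $\operatorname{proj}_{\mathcal V}\hat q_n$.*

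*Then the following hold.*

(i) *For every $n$, $U^n$ is a chain and $z_n=(x_n,x_n^*,v_n^*)\in\mathcal K_R\cap(U^n_N)^{3d}$. In particular, $x_n$ is implementable.*

(ii) *The first $n$ iterations use at most $nT+4Bd(N+B)n^2$ activations. The number of other operations is polynomial in $N,B,d,T,n$. Here an operation is a real arithmetic operation, a comparison, a square root, or a draw from an explicitly listed finite distribution.*

(iii) *For every $n\ge1$, every $y\in\mathcal K_R$, and every $w\in\mathcal G^{3d}$,*
$$\frac1n\sum_{j=0}^{n-1}\mathbb E\|Fz_j\|^2\le\frac{24\|w\|_*^2}{n}+\frac{15R^2}{T}+36\|y-w\|^2+2\|Fy\|^2+7R\|Fy\|.\tag{3.5}$$

(iv) *If $\mathcal K_R$ contains a zero of $F$, then $(x_n,v_n^*)$ converges almost surely to a solution to (1.1).*

*Proof.* **(i).** We argue by induction. Since $t_n=\operatorname{proj}_{\mathcal K}L(\hat p_n,\hat q_n)\in\mathcal K$, the point $z_{n+1}$ is a scalar multiple of $z_n-t_n/12$.

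Let $u$ be a coordinate of the $j$th block of $\operatorname{proj}_{\mathcal V}\hat p_n$ or of $\operatorname{proj}_{\mathcal V}\hat q_n$. By (3.4), $u\in U^n_{j-1}$. By step 4, $u\in U^{n+1}_k$ for $j\le k\le N-1$. Hence $1_{k,s}u\in1_{k,s}U^{n+1}_{k-1}$ whenever $j\le k$. The coordinates of $1_{k,s}c_{n,k}$ lie in $1_{k,s}U^n_{k-1}$ by construction. So $U^{n+1}$ is a chain.

Each such $u$ also belongs to $U^{n+1}_{N-1}\subset U^{n+1}_N$. The coordinates of $z_n$, $\hat p_n$, and $\hat q_n$ belong to $U^n_N\subset U^{n+1}_N$. This proves (i).

**(ii).** An iteration raises $\dim U_k$ by at most $2d+2dB\le4Bd$ for $k\le N-1$. Steps 2 and 3 of iteration $j$ therefore use at most $4Bd(N-1+B)(j+1)$ activations. Summing over $j<n$ gives the stated count.

We maintain an orthonormal basis of each $U_{k,s}$. Let $s'$ range over the states with $\pi_k(s',s)>0$, and let $u$ range over the basis of $U_{k-1,s'}$. The functions $1_{k,s}u/\sqrt{\pi_k(s',s)}$ then form an orthonormal basis of $1_{k,s}U_{k-1}$. We store the basis functions of $U_{k,s}$, and the elements of $U_N$, by their coefficients in these bases. When a basis is extended, old coefficient vectors are padded with zeros.

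Evaluation at a scenario takes $N$ matrix-vector products. Scalar products, multiplication of $u\in U_{k-1}$ by $1_{k,s}$, and the conditional expectations in (3.4) are explicit in these coordinates. Step 4 is carried out by Gram–Schmidt orthogonalization, in increasing order of $k$.

It remains to sample. Every law that we need is an explicit mixture of $\pi$ and of laws $\pi u^2/\|u\|^2$ with $0\neq u\in1_{k,s}U_{k-1}$. To sample the latter, set $\xi_{[k]}=s$ and draw the later states from the Markov chain. Write $u=1_{k,s}\sum_{s'}u_{s'}$ with $u_{s'}\in U_{k-1,s'}$. Draw $\xi_{[k-1]}=s'$ with probability $\pi_k(s',s)\|u_{s'}\|^2/\|u\|^2$, and continue backward with $u_{s'}$ in place of $u$. All these procedures have polynomial cost.

**The enrichment estimate.** Let $\theta_n=1$ if iteration $n$ accepts a scenario, and $\theta_n=0$ otherwise. Let $\mathcal A_n$ be the $\sigma$-algebra generated by the iterations before $n$ and by $\theta_n$. On $\{\theta_n=1\}$ we have $h_n\ne0$ and, by (3.3),
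$$\mathbb P(\xi_n=\xi\mid\mathcal A_n)=\pi(\xi)|h_n(\xi)|^2/\|h_n\|^2 .\tag{3.6}$$
Put $\bar h_n=h_n/\|h_n\|$ on this event and $\bar h_n=0$ off it. Let $P_n=\operatorname{proj}_{U^n_N}$. We claim that every fixed $w\in\mathcal G^{2d}$ satisfies
$$\sum_{n\ge0}\mathbb E\,\langle\bar h_n,w-P_nw\rangle^2\le2\Big(\sum_{k=1}^{N-1}\|w\|_{(k)}\Big)^2.\tag{3.7}$$

We first split $\mathrm{Id}-P_n$ over the stages. For $0\le k\le N-1$, let $W^n_k$ be the span of the products $ug$ with $u\in U^n_k$ and $g\in\mathcal T_k$. On the support of an element of $U^n_{k-1,s'}$, a function in $\mathcal T_{k-1}$ agrees with a function in $\mathcal T_k$. Hence, for $1\le k\le N$, the space $W^n_{k-1}$ is also spanned by the products $ug$ with $u\in1_{k,s}U^n_{k-1}$, $s\in S_k$, and $g\in\mathcal T_k$. In particular, $W_{N-1}^n=U^n_N$. Since $W^n_0=\mathcal G$,
$$\mathrm{Id}-P_n=\sum_{k=1}^{N-1}\Delta^n_k,\quad\text{where}\quad\Delta_k^n=\operatorname{proj}_{W^n_{k-1}}-\operatorname{proj}_{W^n_k}.\tag{3.8}$$

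Fix a $k$-atom $ug$ with $u\in1_{k,s}\mathcal G_k$. For $u_1,u_2\in1_{k,s}\mathcal G_k$ and $g_1,g_2\in\mathcal T_k$, the Markov property gives
$$\langle u_1g_1,u_2g_2\rangle=\langle u_1,u_2\rangle\,\mathsf E(g_1g_2\mid\xi_{[k]}=s).$$
Atoms attached to different states have disjoint supports. Both projectors in $\Delta_k^n$ therefore act on the factor $u$ alone:
$$\Delta^n_k(ug)=(\Pi_nu)g,\quad\text{where}\quad\Pi_n=\operatorname{proj}_{1_{k,s}U^n_{k-1}}-\operatorname{proj}_{U^n_{k,s}}.$$
We compare $\Pi_n$ with $\Pi_n'=\operatorname{proj}_{U^{n+1}_{k,s}}-\operatorname{proj}_{U^n_{k,s}}$. The spaces $U^n_{k,s}$ increase with $n$, so
$$\sum_{n\ge0}\|\Pi'_nu\|^2\le\|u\|^2.\tag{3.9}$$

Condition on $\mathcal A_n$ and suppose that $\theta_n=1$. Let $\tau$ range over the possible continuations $(\xi_{[k+1]},\dots,\xi_{[N]})$ of the state $s$, and let $\lambda(\tau)$ be the probability of $\tau$ given $\xi_{[k]}=s$. Write $h^\tau=h_n^{k,\xi}$, where $\xi$ is any scenario ending with $(s,\tau)$. Set
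$$m_\tau=\mathsf E\big((\Pi_nu)h^\tau\big)\in\mathbb R^{2d}.$$
By (3.6), $\xi_n$ ends with $(s,\tau)$ with probability $\lambda(\tau)\|h^\tau\|^2/\|h_n\|^2$.

On this event, each coordinate $c$ of $c_{n,k}$ lies both in $1_{k,s}U^n_{k-1}$ and in $U^{n+1}_{k,s}$. Thus $\Pi_nc=\Pi_n'c$, and so $\langle\Pi_nu,c\rangle=\langle\Pi'_nu,c\rangle$. It follows that
$$\big|\mathsf E\big((\Pi_nu)c_{n,k}\big)\big|\le\|\Pi'_nu\|\,\|c_{n,k}\|.$$
By Lemma 3.2, the vector on the left has conditional mean $m_\tau$, and $\|c_{n,k}\|^2$ has conditional mean at most $2\|h^\tau\|^2$. The Cauchy–Schwarz inequality gives
$$|m_\tau|^2\le2\|h^\tau\|^2\;\mathbb E\big(\|\Pi_n'u\|^2\bigm|\mathcal A_n,\ \xi_n\text{ ends with }(s,\tau)\big).$$
Multiply by $\lambda(\tau)$ and sum over $\tau$, noting that $m_\tau=0$ when $h^\tau=0$. We obtain
$$\sum_\tau\lambda(\tau)|m_\tau|^2\le2\|h_n\|^2\,\mathbb E\big(\|\Pi'_nu\|^2\mid\mathcal A_n\big).$$

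On the other hand, $\langle h_n,(\Pi_nu)g\rangle=\sum_\tau\lambda(\tau)\,m_\tau\cdot g(s,\tau)$. Put $\Gamma=\sum_\tau\lambda(\tau)|g(s,\tau)|^2$, so that $\|ug\|^2=\Gamma\|u\|^2$. A second use of the Cauchy–Schwarz inequality yields
$$\langle\bar h_n,\Delta^n_k(ug)\rangle^2\le2\Gamma\,\mathbb E\big(\|\Pi'_nu\|^2\mid\mathcal A_n\big).$$
This also holds when $\theta_n=0$. By (3.9),
$$\sum_{n\ge0}\mathbb E\langle\bar h_n,\Delta^n_k(ug)\rangle^2\le2\|ug\|^2 .$$
Minkowski's inequality, applied to the representations of $w$ by $k$-atoms, gives $\big(\sum_n\mathbb E\langle\bar h_n,\Delta_k^nw\rangle^2\big)^{1/2}\le\sqrt2\,\|w\|_{(k)}$. Applying it again to the sum (3.8) proves (3.7).

**(iii).** Let $y$ and $w$ be as in (iii). Set
$$r_n=\|h_n\|,\qquad\delta=\|y-w\|,\qquad e_n=|\langle\bar h_n,(\mathrm{Id}-P_n)L^*w\rangle|.$$
Since $\|L^*w\|_{(k)}\le\sqrt3\|w\|_{(k)}$, the estimate (3.7) gives
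$$\sum_{n\ge0}\mathbb Ee_n^2\le6\big(\|w\|_*-\|w\|\big)^2.\tag{3.10}$$

Suppose that $\theta_n=1$. Since $y\in\mathcal K_R$ and $z_n-y\in\mathcal K$, Lemma 3.2 implies
$$\mathbb E\big(\|z_{n+1}-y\|^2\mid\mathcal A_n\big)\le\|z_n-y\|^2-\tfrac16\langle P_nh_n,L^*(z_n-y)\rangle+\tfrac1{24}r_n^2 .$$
By (i), $P_nL^*z_n=L^*z_n$. Therefore
$$
\begin{aligned}
\langle P_nh_n,L^*(z_n-y)\rangle&=\langle h_n,L^*(z_n-y)\rangle+\langle h_n,(\mathrm{Id}-P_n)L^*y\rangle\\
&\ge r_n^2-\varphi_{z_n}(y)-r_n\big(e_n+\sqrt3\,\delta\big)\\
&\ge\tfrac34r_n^2-\varphi_{z_n}(y)-2e_n^2-6\delta^2 .
\end{aligned}
$$
Hence, for both values of $\theta_n$,
$$\mathbb E\big(\|z_{n+1}-y\|^2\mid\mathcal A_n\big)\le\|z_n-y\|^2-\frac{\theta_n}{12}\big(r_n^2-2\varphi_{z_n}(y)\big)+\frac{e_n^2}3+\delta^2.\tag{3.11}$$
Take expectations and sum. Using (3.10) and $\|y\|^2\le2\|w\|^2+2\delta^2$, we find
$$\sum_{j=0}^{n-1}\mathbb E\Big[\theta_j\big(r_j^2-2\varphi_{z_j}(y)\big)\Big]\le24\|w\|_*^2+36n\delta^2.\tag{3.12}$$

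Lemma 3.1(iii) and $\|z_j-y\|\le2R$ give $2\varphi_{z_j}(y)\le2\|Fy\|^2+7R\|Fy\|$. Finally, (3.3) shows that
$$\mathbb P(\theta_j=0\mid z_j)=\Big(1-\frac{r_j^2}{40R^2}\Big)^T\le\exp\Big(-\frac{Tr_j^2}{40R^2}\Big).\tag{3.13}$$
Consequently $\mathbb E[(1-\theta_j)r_j^2]\le40R^2/(\mathrm eT)\le15R^2/T$. Combining these bounds with (3.12) proves (3.5).

**(iv).** Let $Z$ be the set of zeros of $F$ in $\mathcal K_R$. Take $y=w\in Z$, so that $\delta=0$ and $\varphi_{z_n}(y)\le0$. By (3.12), $\sum_n\mathbb E(\theta_nr_n^2)<\infty$. Since $\mathbb P(\theta_n=1\mid z_n)\ge r_n^2/(40R^2)$, we get $\sum_n\mathbb Er_n^4<\infty$. Thus $Fz_n\to0$ almost surely, and every cluster point of $(z_n)$ lies in $Z$ by continuity.

We use the Robbins–Siegmund theorem [23]: if nonnegative adapted variables satisfy $\mathbb E(X_{n+1}\mid\mathcal A_n)\le X_n+Y_n$ and $\sum_nY_n<\infty$ almost surely, then $(X_n)$ converges almost surely. By (3.10) and (3.11), $(\|z_n-y\|)$ therefore converges almost surely. As in [10], this holds simultaneously on a countable dense subset of $Z$, and hence for all $y\in Z$. Choosing for $y$ a cluster point of the bounded sequence $(z_n)$ gives $z_n\to y$. ∎

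**Corollary 3.4.** *Let $0<\varepsilon\le R\le\Lambda$, where $R$ satisfies (1.3). Suppose that there exist $y\in\mathcal K_R$ and $w\in\mathcal G^{3d}$ such that*
$$\|w\|_*\le\Lambda,\qquad\|y-w\|\le\frac{\varepsilon}{24},\qquad\|Fy\|\le\frac{\varepsilon^2}{120R}.$$
*Take $T=n=\lceil312\Lambda^2/\varepsilon^2\rceil$ in Theorem 3.3, and choose $J$ independently and uniformly in $\{0,\dots,n-1\}$. Then $\|Fz_J\|\le\varepsilon$ with probability at least $3/4$. The computation uses*
$$O\big(Bd(N+B)(\Lambda/\varepsilon)^4\big)$$
*activations, with an absolute implied constant, and a number of operations polynomial in $N,B,d,\Lambda/\varepsilon$.*

*Proof.* By (3.5), $\mathbb E\|Fz_J\|^2\le\varepsilon^2/8+\varepsilon^2/16+\varepsilon^2/16=\varepsilon^2/4$. Apply Markov's inequality and Theorem 3.3(ii). ∎

**Remark 3.5.**

(i) The iteration does not depend on $y$ or $w$, so (3.5) holds with the best such pair for each $n$. If $\mathcal K_R$ contains a zero of rank at most $M$, with $M\ge1$, then (1.4) allows $\Lambda=NR\sqrt{BM}$. The number of activations is then quadratic in $M$.

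(ii) By (3.4), the coordinates of $(x_n)_{[k]}$ lie in $U^n_{k-1}$. The output is thus a linear recurrence that can be evaluated online along any scenario, with no further activation.

(iii) By (3.3), the acceptance frequency in a fixed number of trials is an unbiased estimate of $\|Fz\|^2/(40R^2)$. The residual can therefore be monitored without a pass over $\Xi$.

(iv) Suppose that each $A(\xi,\cdot)$ is single-valued and $\ell$-Lipschitzian. Lemma 3.1(i) gives $\|x^*+v^*+Ax\|\le(1+\ell)\|p\|$. Hence the stopping criterion of [7] is controlled by our residual:
$$\|x-\operatorname{proj}_C(x-v^*-Ax)\|\le(2+\ell)\|Fz\|.$$

## 4. Applications: Markovian equilibria and CVaR objectives

We first derive the hypothesis of Corollary 3.4 from the structure of the data. The following problem is the equilibrium counterpart of the setting of stochastic dual dynamic programming.

**Problem 4.1.** In Problem 1.2, let $\nu\ge1$. Suppose that each stage decision has the form
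$$x_{[k]}=(x_k^{\rm in},x_k^{\rm loc},x_k^{\rm out})\in\mathbb R^\nu\times\mathbb R^{d_k-2\nu}\times\mathbb R^\nu .$$
Let $\sigma_0$ be fixed, and let $\sigma_k=\Phi_k(\sigma_{k-1},\xi_{[k]})$ be a *regime* that takes at most $M_0$ values and determines $\xi_{[k]}$. One may take $\sigma_k=\xi_{[k]}$. Suppose that
$$A(\xi,\mathsf x)=\prod_{k=1}^NA_k(\sigma_{k-1},\mathsf x_{[k]}),\qquad C(\xi)=C=\{\mathsf x:\mathsf x_k^{\rm out}=\mathsf x_{k+1}^{\rm in}\text{ for }1\le k<N\}.$$
The operators $A_k(\sigma,\cdot)$ are maximally monotone, and they may incorporate the dynamics and the stage constraints. Assume that $F$ has a zero $(x,x^*,v^*)$ with $|x_{[k]}(\xi)|\le\beta$ and $|x^*_{[k]}(\xi)|\le\beta$ for all $k$ and $\xi$.

**Proposition 4.2.** *In Problem 4.1, for every $\delta>0$ there exists $y\in\mathcal K$ such that*
$$\|y\|\le2\beta\sqrt N,\qquad\|Fy\|\le\delta\sqrt N,\qquad\operatorname{rank}y\le M_0(1+4\beta/\delta)^\nu+3d .$$

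*Proof.* We treat a multiplier as part of the state, as is done for recursive contracts [21], and we then use Minty's parametrization of a monotone graph.

Since $x^*(\xi)\in C^\perp$, we can write $x^*_{[k]}=(-\lambda_{k-1},0,\lambda_k)$ with $\lambda_0=\lambda_N=0$. Set $\mu_k=\mathsf E_k\lambda_k$, so that $|\mu_k|\le\beta$. Apply $\mathsf E_{k-1}$ to the inclusion $-x^*_{[k]}-v^*_{[k]}\in A_k(\sigma_{k-1},x_{[k]})$. Its right-hand side is convex and is determined by the first $k-1$ observations. Since $\mathsf E_{k-1}v^*_{[k]}=0$, we obtain
$$(\mu_{k-1},\,0,\,-\mathsf E_{k-1}\mu_k)\in A_k(\sigma_{k-1},x_{[k]}).\tag{4.1}$$

A *$k$-node* is a history of length $k$ with positive probability, and $\omega t$ denotes the node $\omega$ followed by the state $t$. For $k\le N-1$ and two $k$-nodes $\omega,\omega'$ with the same regime, put
$$D_k(\omega,\omega')=\big(x^{\rm in}_{k+1}(\omega)-x^{\rm in}_{k+1}(\omega')\big)\cdot\big(\mu_k(\omega)-\mu_k(\omega')\big).$$
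Let $s$ be their common last state. By (4.1), monotonicity, and the linking constraints, $D_{N-1}\ge0$ and
$$D_k(\omega,\omega')\ge\sum_t\pi_{k+1}(s,t)\,D_{k+1}(\omega t,\omega't)\qquad(k<N-1).$$
Hence $D_k\ge0$ for all $k$. With $\zeta_k=x^{\rm in}_{k+1}+\mu_k$, this gives
$$|x^{\rm in}_{k+1}(\omega)-x^{\rm in}_{k+1}(\omega')|^2+|\mu_k(\omega)-\mu_k(\omega')|^2\le|\zeta_k(\omega)-\zeta_k(\omega')|^2.\tag{4.2}$$

For each $k\le N-1$ and each regime, choose a maximal set of nodes whose values of $\zeta_k$ are more than $\delta$ apart. Since $|\zeta_k|\le2\beta$, comparison of volumes bounds its size by $(1+4\beta/\delta)^\nu$. Assign to every node a chosen node with the same regime whose value of $\zeta_k$ is within $\delta$. We call it the representative of that node.

Along a scenario $\xi$, let $\omega_0$ be the root and let $\tilde\omega_k=\omega_{k-1}\xi_{[k]}$. For $k\le N-1$, let $\omega_k$ be the representative of $\tilde\omega_k$. By induction, $\omega_k$ has the regime $\sigma_k(\xi)$ and ends with $\xi_{[k]}$, so the recursion is well defined. Set $\mu'_0=0$ and $\mu_k'=\mu_k(\tilde\omega_k)$. Define $y=(x',x'^*,v'^*)\in\mathcal K$ by
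$$x'_{[k]}=x_{[k]}(\omega_{k-1}),\qquad x'^*_{[k]}=(-\mu'_{k-1},0,\mu'_k),\qquad v'^*_{[k]}=(0,0,\mathsf E_{k-1}\mu'_k-\mu'_k).$$
Then $\|y\|^2\le N(\beta^2+2\beta^2+\beta^2)$. Example 1.4(ii) gives the bound on the rank.

Let $(p,q)=Fy$. By the Markov property, $\mathsf E_{k-1}\mu'_k=(\mathsf E_{k-1}\mu_k)(\omega_{k-1})$. Compare (1.2) with (4.1) at the nodes $\omega_k$. Since resolvents are nonexpansive, $p_{[1]}=0$ and
$$|p_{[k+1]}|\le|\mu_k(\tilde\omega_k)-\mu_k(\omega_k)|\qquad(1\le k<N).$$
Next, $x'^*(\xi)\in C^\perp$ and $x_k^{\rm out}(\omega_{k-1})=x_{k+1}^{\rm in}(\tilde\omega_k)$. Therefore
$$|q|^2=\tfrac12\sum_{k=1}^{N-1}|x^{\rm in}_{k+1}(\tilde\omega_k)-x^{\rm in}_{k+1}(\omega_k)|^2 .$$
Now (4.2) gives $|(Fy)(\xi)|^2\le N\delta^2$ for every $\xi$. ∎

**Corollary 4.3.** *In Problem 4.1, let $R\ge2\beta\sqrt N$ satisfy (1.3), and let $0<\varepsilon\le R$. For fixed $\nu$, the algorithm of Theorem 3.3 finds $z\in\mathcal K$ with $\|Fz\|\le\varepsilon$, with probability at least $3/4$, at a cost polynomial in $N,B,d,M_0$, and $R/\varepsilon$.*

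*Proof.* Take $\delta=\varepsilon^2/(120R\sqrt N)$ in Proposition 4.2. Then $1+4\beta/\delta\le(16R/\varepsilon)^2$. By (1.4), Corollary 3.4 applies with $w=y$ and
$$\Lambda=NR\sqrt{B\big(M_0(16R/\varepsilon)^{2\nu}+3d\big)}.\qquad∎$$

No potential, strong monotonicity, or Lipschitz continuity is assumed here, and the algorithm is not given the maps $\Phi_k$.

We turn to the risk-averse problem studied in [7]. For minimization, the algorithm competes with every feasible policy of small memory norm, even if no optimal policy or multiplier is compressible. For $0<\alpha<1$, recall from [26] that
$$\operatorname{CVaR}_\alpha(X)=\min_{t\in\mathbb R}\Big(t+\frac{\mathsf E\max\{X-t,0\}}{1-\alpha}\Big).$$
Let each $f(\xi,\cdot)\colon\mathbb R^d\to\mathbb R$ be convex and $\ell_0$-Lipschitzian. Following [24], append a scalar first-stage variable $t$ and set
$$\boldsymbol f(\xi,t,\mathsf x)=t+\frac{\max\{f(\xi,\mathsf x)-t,0\}}{1-\alpha},\qquad\boldsymbol C(\xi)=\mathbb R\times C(\xi).$$
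Bùi [7, Section 4] reduces the proximity operator of $\boldsymbol f(\xi,\cdot)$ to a univariate equation involving that of $f(\xi,\cdot)$. For $x\in\mathcal H$, we write $f(x)$ for $\xi\mapsto f(\xi,x(\xi))$ and $d_C(x)$ for $\xi\mapsto\operatorname{dist}(x(\xi),C(\xi))$.

**Proposition 4.4.** *Let $\ell\ge(1+\ell_0)/(1-\alpha)$, let $R>0$ bound every $|\operatorname{proj}_{C(\xi)}0|$, and let $n\ge1$. Set $\gamma=R/(\ell\sqrt n)$. Run the algorithm of Theorem 3.3 on $(\gamma\partial\boldsymbol f,\boldsymbol C)$ with $T=n^2$. Let $\bar x\in\mathcal V$ be the average of its first $n$ policies, with the coordinate $t$ deleted. Then*
$$\mathbb E\Big[\operatorname{CVaR}_\alpha\big(f(\bar x)\big)+\ell\,\|d_C(\bar x)\|\Big]\le\operatorname{CVaR}_\alpha\big(f(x')\big)+\frac{23\,\ell R}{\sqrt n}\tag{4.3}$$
*for every $x'\in\mathcal V$ such that $d_C(x')=0$ and $\|x'\|_*+N\sqrt B\max_\xi|f(\xi,x'(\xi))|\le R$.*

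*Proof.* Each $\boldsymbol f(\xi,\cdot)$ is $\ell$-Lipschitzian and $\gamma\ell\le R$, so (1.3) holds. The minimum defining $\operatorname{CVaR}_\alpha(f(x'))$ is attained at some value $t'$ of $f(x')$. By (1.4), the point $y=((t',x'),0,0)$ satisfies $\|y\|\le\|y\|_*\le R$.

Put $r_j=\|Fz_j\|$ and $\psi_j=r_j^2-2\varphi_{z_j}(y)$. By (3.12) with $w=y$, we have $\sum_{j<n}\mathbb E(\theta_j\psi_j)\le24R^2$. By (3.1), $\psi_j\le4\sqrt3Rr_j$. Hence (3.13) gives
$$\mathbb E\big[(1-\theta_j)\psi_j\big]\le4\sqrt3R^2\sqrt{20/(\mathrm eT)}\le19R^2/n .$$
Thus $\sum_{j<n}\mathbb E\psi_j\le43R^2$.

Let $(p_j,q_j)=Fz_j$, and let $a_j$ be associated with $z_j$ as in Lemma 3.1. Parts (i) and (ii) of that lemma give
$$\varphi_{z_j}(y)\le\gamma\big(\operatorname{CVaR}_\alpha(f(x'))-\mathsf E\boldsymbol f(a_j)\big).$$
Let $x_j$ be the $j$th policy with $t$ deleted. Then
$$
\begin{aligned}
\operatorname{CVaR}_\alpha(f(x_j))+\ell\|d_C(x_j)\|&\le\mathsf E\boldsymbol f(a_j)+\ell\big(\|p_j\|+\|q_j\|\big)\\
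&\le\mathsf E\boldsymbol f(a_j)+\frac{r_j^2}{2\gamma}+\gamma\ell^2\\
&\le\operatorname{CVaR}_\alpha(f(x'))+\frac{\psi_j}{2\gamma}+\gamma\ell^2 .
\end{aligned}
$$
The left-hand side is convex in $x_j$. Averaging over $j$ and taking expectations bounds the excess by $43R^2/(2\gamma n)+\gamma\ell^2\le23\ell R/\sqrt n$. ∎

**Remark 4.5.** By Example 1.4(ii), a single run competes with all feasible $M$-state controllers whose decisions and costs obey a given bound, in time polynomial in $M$ and $N$. The policy $\bar x$ may violate the constraints, but the penalty $\ell$ in (4.3) can be chosen as large as desired.

Suppose that $C(\xi)=\prod_kC_k(\xi_{[1]},\dots,\xi_{[k-1]})$. Then the scenario-wise projection of $\bar x$ onto $C(\xi)$ is feasible and implementable. Its cost is at most the expression in brackets in (4.3), since $x\mapsto\operatorname{CVaR}_\alpha(f(x))$ is $\ell$-Lipschitzian.

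## 5. Lower bounds

For $N\ge2$, consider Model 1.1 with the uniform law on $\Xi=\{-1,1\}^{N-1}\times\{0\}$ and with $d_1=\dots=d_N=1$. Let $\mathcal P_N(\Lambda)$ be the class of instances of Problem 1.2 on this model for which (1.3) holds with $R=\Lambda$ and $F$ has a zero of memory norm at most $\Lambda$. For $\varepsilon\le\Lambda$, Corollary 3.4 solves every such instance with $O(N^2(\Lambda/\varepsilon)^4)$ activations.

The next result allows unlimited computation. It also allows an activation of $\xi$ to reveal all of $A(\xi,\cdot)$ and $C(\xi)$.

**Theorem 5.1.**

(i) *Let $\Lambda\ge100\varepsilon>0$ and $N=\lfloor4\log_2(\Lambda/(50\varepsilon))\rfloor$. Suppose that a randomized algorithm returns $z\in\mathcal K$ with $\|Fz\|\le\varepsilon$, with probability at least $3/4$, on every instance in $\mathcal P_N(\Lambda)$. Then its worst-case number of activations exceeds $\frac18(\Lambda/(50\varepsilon))^4$.*

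(ii) *Suppose that a deterministic algorithm returns $z\in\mathcal K$ with $\|Fz\|\le1/2$ on every instance in $\mathcal P_N(2N)$. Then it activates more than $2^{N-2}$ scenarios on some instance.*

*Proof.* (i) For $\sigma\colon\Xi\to\{-1,1\}$, set $c=(0,\dots,0,5\varepsilon\sigma)\in\mathcal V$, $A(\xi,\mathsf x)=\mathsf x-c(\xi)$, and $C(\xi)=\mathbb R^N$. Then $y=(c,0,0)$ is a zero of $F$, and $\operatorname{rank}_ky\le2^{\min\{k,N-k\}}$. By (1.4),
$$\|y\|_*\le5\sqrt2\,\varepsilon\sum_{k=0}^{N-1}2^{\min\{k,N-k\}/2}\le\frac{10\sqrt2\,\varepsilon\,2^{N/4}}{1-2^{-1/2}}\le50\,\varepsilon\,2^{N/4}\le\Lambda .$$
Also $|J_{A(\xi,\cdot)}0|=5\varepsilon/2$, so the instance belongs to $\mathcal P_N(\Lambda)$.

Let $z=(x,x^*,v^*)\in\mathcal K$. Then $p=(x-c+x^*+v^*)/2$ and $q=-x^*$. Moreover $v^*_{[N]}=0$, because $\mathcal G_{N-1}=\mathcal G$. Hence
$$\|x_{[N]}-5\varepsilon\sigma\|^2=\|2p_{[N]}+q_{[N]}\|^2\le5\|Fz\|^2.\tag{5.1}$$

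Suppose that the algorithm always makes at most $2^{N-2}$ activations, and choose $\sigma$ uniformly at random. Condition on the random choices of the algorithm and on the signs revealed to it. Its output is then fixed, while at least half of all signs remain independent and uniform. With probability at least $1/2$, at least half of these satisfy $\sigma(\xi)x_{[N]}(\xi)\le0$. In that case the left-hand side of (5.1) is at least $25\varepsilon^2/4$, so $\|Fz\|>\varepsilon$.

For some $\sigma$, the algorithm therefore fails with probability at least $1/2$. It remains to note that $2^{N-2}>\frac18(\Lambda/(50\varepsilon))^4$.

(ii) Run the algorithm on the instance with $A=0$ and $C(\xi)=\mathbb R^N$. Suppose that it activates a set $\Xi'$ of at most $2^{N-2}$ scenarios and returns $z$. The first-stage decision $x_{[1]}$ is a constant, so there is $\sigma\in\{-1,1\}$ with $|x_{[1]}-\sigma|\ge1$.

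For $\xi\notin\Xi'$, replace $C(\xi)$ by $\{\mathsf x:\mathsf x_{[1]}=\sigma\}$. The new instance satisfies (1.3) with $R=1$. It has the constant zero $((\sigma,0,\dots,0),0,0)$, whose memory norm is at most $2N$. The algorithm returns the same point $z$ on it. But $|q(\xi)|\ge1$ for $\xi\notin\Xi'$, and so $\|Fz\|^2\ge1/2$. ∎

**Remark 5.2.** On the classes in (i), the upper and lower bounds differ by a factor $O(\log^2(\Lambda/\varepsilon))$. The exponent $4$ in Corollary 3.4 is therefore optimal. We do not claim that its dependence on $N$, $B$, and $d$ is optimal.

On the class in (ii), our algorithm needs $O(N^6)$ activations, whereas every deterministic rule, however adaptive, needs more than half of the $2^{N-1}$ scenarios. The deterministic choice of blocks advocated in [7, 12] thus carries an exponential cost in the worst case.
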